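# A Short Proof of the Convergence of the Simplified Copositive and Lagrangian Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima associated three relaxations, Lagrangian, completely positive and copositive, with a linearly constrained quadratic optimization problem in nonnegative continuous and binary variables. All three depend on a parameter λ. Suppose that the problem has an optimal solution, and that either its feasible region is bounded, or its objective matrix is copositive-plus and its set of optimal solutions is bounded. They showed that the relaxations then have a common value, which increases to the optimal value of the problem as λ → ∞. We prove all seven assertions of their three theorems from one classical compactness lemma, whose two-sentence proof is included. The key step treats the distance from the origin as a second penalty parameter, so that the same lemma gives both the boundedness of level sets and the convergence. No convex hull representation, separation theorem or conic duality theorem is used.

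**Key words.** Nonconvex quadratic optimization, penalty function, Lagrangian relaxation, copositive programming, completely positive programming.

**AMS Classification.** 90C20, 90C25, 90C26

## 1 Introduction

This paper concerns quadratic optimization problems (QOPs) with linear equality constraints in nonnegative variables, some of which are binary. Burer [8] showed that such a QOP has the same optimal value as a completely positive programming (CPP) problem. Arima, Kim and Kojima [2] merged the constraints into one quadratic equation and moved it into the objective with a multiplier λ. This gives a QOP over the nonnegative orthant, a CPP problem with one linear constraint, and a copositive programming (CP) problem in one variable. For a solvable QOP satisfying condition (a) or (b) of Section 3.1, they proved that the three values agree and converge to the value of the QOP. They deduced that the exact CPP reformulation has no duality gap, although it has no interior feasible solution.

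The proof in [2] has three ingredients. The first is a group of three limit arguments, two of which normalize an unbounded sequence and pass to the limit in several differently scaled inequalities. The second is the description of closed convex hulls of rank-one matrices in [1, Theorem 3.5]. The third is the conic duality theorem under Slater's condition.

The relaxations were later extended to other cones [3, 14], and the convex hull step was explained in terms of faces [15]. Several other proofs of zero duality gap are also known for this and related formulations. Kim and Kojima [13, Corollary 1.2] use conic duality and separation when the conic problem has a nonempty bounded set of optimal solutions. Brown et al. [7] treat a bounded feasible region. Chieu, Jeyakumar and Li [9] combine separation with Burer's decomposition when the objective has positive curvature in every nonzero recession direction. Cifuentes, Dey and Xu [10] give a Slater point for a bounded feasible region, and construct nearly optimal dual solutions from a stability theorem when the region is bounded or the objective is convex. Condition (b) implies none of these hypotheses, since it allows both an indefinite objective and recession directions of zero curvature. For continuous QOPs in simplicial form, see also Bomze and Yıldırım [6].

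Our purpose is to prove the theorems of [2] in full without any of its three ingredients. Along a ray $u=td$, the Lagrangian function is at least $t(\beta(d)+t\alpha(d))$, where $\beta$ is linear and $\alpha$ is quadratic. The second factor is itself a penalty function on the compact set of directions $d$, with the radius $t$ as its penalty parameter. One lemma on penalty functions over a compact set therefore bounds the level sets and also proves the convergence. The conic assertions then follow from the definitions of the two cones.

The individual tools are known. The lemma is the compactness argument behind the Finsler–Debreu lemma [11] and the classical penalty method [12]. The feasible ray (3) below is used in [2]. The equivalence (9) between lower bounds and copositivity appears in Bomze [4] and in [5, Section 4]. The idea of deducing exactness of the CPP problem from the dual side by weak duality is in [10, Remark 1]. Our contribution is the reduction of Theorem 3.1 to the one lemma, and the resulting self-contained proof of all three theorems.

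Section 2 fixes the notation. Section 3 states the theorems, numbered as in [2], and derives Theorems 3.2 and 3.3 from Theorem 3.1, which is proved in Section 4. Section 5 contains some remarks.

## 2 Notation and symbols

$$
\begin{array}{rcl}
\mathbb{R}^n_+ &=& \text{the set of nonnegative vectors in } \mathbb{R}^n,\\
\|x\| &=& \text{the Euclidean norm of } x,\\
\mathbb{S}^n &=& \text{the set of real symmetric matrices of order } n,\\
Y\bullet Z &=& \operatorname{trace}(YZ),\\
\mathbb{C} &=& \{M\in\mathbb{S}^n : x^TMx\ge 0 \text{ for all } x\in\mathbb{R}^n_+\},\\
\mathbb{C}^* &=& \text{the set of finite sums } \sum_j x_jx_j^T \text{ with } x_j\in\mathbb{R}^n_+ .
\end{array}
$$

Matrices in $\mathbb{C}$ are called copositive, and those in $\mathbb{C}^*$ completely positive. A copositive matrix $M$ is *copositive-plus* if $Mx=0$ whenever $x\ge0$ and $x^TMx=0$. Optimal values are infima or suprema, with $\sup\emptyset=-\infty$.

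## 3 Main results

### 3.1 The QOP and two conditions

Let $Q_0\in\mathbb{S}^m$, $c\in\mathbb{R}^m$ and $p(u)=u^TQ_0u+2c^Tu$. The problem is

$$
\text{minimize } p(u)\quad\text{subject to } u\in\mathbb{R}^m_+,\ \ Au+b=0,\ \ u_i\in\{0,1\}\ (i=1,\dots,r). \tag{1}
$$

We keep the two standing assumptions of [2]. First, (1) has an optimal solution $u^*$, with value $\zeta^*$. Second, slack variables have been added, so that $m\ge 2r$ and the system $Au+b=0$ contains the equations $u_i+u_{i+r}=1$ $(i=1,\dots,r)$. The function

$$
g(u)=\|Au+b\|^2+\sum_{i=1}^r u_iu_{i+r}
$$

is nonnegative on $\mathbb{R}^m_+$, and its zeros there are the feasible solutions of (1). So (1) is the same problem as

$$
\text{minimize } p(u)\quad\text{subject to } u\in\mathbb{R}^m_+,\ \ g(u)=0. \tag{2}
$$

If $d\ge0$ and $Ad=0$, then $d_i+d_{i+r}=0$, so $d_i=d_{i+r}=0$ for $i\le r$. Hence

$$
d\ge0,\ Ad=0\quad\Longrightarrow\quad u^*+td \text{ is feasible for all } t\ge0. \tag{3}
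$$

The two conditions of [2] are the following.

**(a)** QOP (2) has a bounded feasible region.

**(b)** QOP (2) has a bounded set of optimal solutions, and $Q_0$ is copositive-plus.

### 3.2 The Lagrangian relaxation

For $\lambda\in\mathbb{R}$, let $\zeta(\lambda)$ be the optimal value, possibly $-\infty$, of

$$
\text{minimize } f(u,\lambda)=p(u)+\lambda g(u)\quad\text{subject to } u\in\mathbb{R}^m_+, \tag{4}
$$

and let $L(\lambda)=\{u\in\mathbb{R}^m_+: f(u,\lambda)\le\zeta^*\}$. Since $g\ge0$ on $\mathbb{R}^m_+$, the function $\zeta$ is nondecreasing and the closed sets $L(\lambda)$ shrink as $\lambda$ grows. Taking $u=u^*$ shows that $\zeta(\lambda)\le\zeta^*$.

**Theorem 3.1.**

*(i) Under (a), $L(\lambda)$ is bounded for all sufficiently large $\lambda$.*

*(ii) Under (b), $L(\lambda)$ is bounded for all $\lambda>0$.*

*(iii) Suppose that $L(\bar\lambda)$ is bounded for some $\bar\lambda>0$. Then $\zeta(\lambda)\uparrow\zeta^*$ as $\lambda\to\infty$. If $\lambda^k\to\infty$ and $u^k$ solves (4) with $\lambda=\lambda^k$, then every accumulation point of $\{u^k\}$ solves (2).*

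### 3.3 The completely positive and copositive relaxations

Let $n=1+m$ and write $x=(u_0,u)\in\mathbb{R}^n$. Define $Q,H_0,H_1\in\mathbb{S}^n$ by

$$
x^TQx=u^TQ_0u+2u_0c^Tu,\qquad x^TH_0x=u_0^2,\qquad x^TH_1x=\|u_0b+Au\|^2+\sum_{i=1}^r u_iu_{i+r}.
$$

The CPP relaxation of (2) and its dual are

$$
\text{minimize } Q\bullet X\quad\text{subject to } X\in\mathbb{C}^*,\ H_0\bullet X=1,\ H_1\bullet X=0, \tag{5}
$$

$$
\text{maximize } y_0\quad\text{subject to } Q-y_0H_0+y_1H_1\in\mathbb{C}. \tag{6}
$$

Their counterparts with a fixed parameter $\lambda$ are

$$
\text{minimize } (Q+\lambda H_1)\bullet X\quad\text{subject to } X\in\mathbb{C}^*,\ H_0\bullet X=1, \tag{7}
$$

$$
\text{maximize } y_0\quad\text{subject to } Q-y_0H_0+\lambda H_1\in\mathbb{C}. \tag{8}
$$

**Theorem 3.2.** *For every $\lambda\in\mathbb{R}$,*

*(iv) CPP (7) has the optimal value $\zeta(\lambda)$;*

*(v) CP (8) has the optimal value $\zeta(\lambda)$.*

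*Under (a) or (b), this common value converges monotonically to $\zeta^*$ from below as $\lambda\to\infty$.*

**Proof.** At $x=(1,u)$, the quadratic form of $Q-y_0H_0+\lambda H_1$ equals $f(u,\lambda)-y_0$. The positive multiples of the vectors $(1,u)$ with $u\ge0$ are dense in $\mathbb{R}^n_+$. Therefore

$$
Q-y_0H_0+\lambda H_1\in\mathbb{C}\quad\Longleftrightarrow\quad y_0\le\zeta(\lambda), \tag{9}
$$

which proves (v). Next, every feasible solution $X=\sum_jx_jx_j^T$ of (7), with $x_j\ge0$, satisfies

$$
(Q+\lambda H_1)\bullet X\ge\zeta(\lambda). \tag{10}
$$

This is trivial if $\zeta(\lambda)=-\infty$. Otherwise the difference of the two sides is $\sum_jx_j^T(Q-\zeta(\lambda)H_0+\lambda H_1)x_j$, which is nonnegative by (9). Conversely, for $x=(1,u)\ge0$, the matrix $xx^T$ is feasible for (7) with value $f(u,\lambda)$. This proves (iv). The convergence follows from Theorem 3.1. ∎

When $L(\lambda)$ is bounded, all three values are attained. Indeed, $f(\cdot,\lambda)$ then has a minimizer $u$ on the nonempty compact set $L(\lambda)$. This $u$ solves (4), the corresponding $xx^T$ solves (7), and $y_0=\zeta(\lambda)$ solves (8).

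**Theorem 3.3.**

*(vi) Every feasible solution $X$ of CPP (5) satisfies $\operatorname{rank}X\le n-\operatorname{rank}A$.*

*(vii) Under (a) or (b), CPP (5) attains its minimum, and both this minimum and the supremum of CP (6) equal $\zeta^*$.*

**Proof of (vi).** Write $X=\sum_jx_jx_j^T$ with $x_j\ge0$. As in [2], $0=H_1\bullet X\ge\sum_j\|(b\ \ A)x_j\|^2$. So the range of $X$ lies in the null space of $(b\ \ A)$, whose dimension is at most $n-\operatorname{rank}A$. ∎

**Proof of (vii).** By (9) and Theorem 3.1, the supremum of (6) is $\sup_\lambda\zeta(\lambda)=\zeta^*$. If $X$ is feasible for (5), then (10) gives $Q\bullet X\ge\zeta(\lambda)$ for all $\lambda$, so $Q\bullet X\ge\zeta^*$. Equality holds at the feasible solution $xx^T$ with $x=(1,u^*)$. ∎

## 4 Proof of Theorem 3.1

All three assertions come from the following lemma.

**Lemma 4.1.** *Let $\varphi$ and $\psi$ be continuous real functions on a compact set $K$. Suppose that $\psi\ge0$, and that $\varphi>0$ at every zero of $\psi$. Then there is a $T>0$ such that $\varphi+t\psi>1/T$ on $K$ for all $t\ge T$.*

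**Proof.** The relatively open sets $\{z\in K:\varphi(z)+T\psi(z)>1/T\}$, $T=1,2,\dots$, increase with $T$ and cover $K$. By compactness one of them equals $K$, and $\psi\ge0$ gives the claim for all $t\ge T$. ∎

We first use the lemma with the radius as $t$. On the compact set $D=\{d\in\mathbb{R}^m_+:\|d\|=1\}$, consider for $\lambda>0$ the functions

$$
\alpha_\lambda(d)=d^TQ_0d+\lambda\|Ad\|^2,\qquad \beta_\lambda(d)=2c^Td+2\lambda b^TAd .
$$

Expanding $f(td,\lambda)$ and dropping the nonnegative terms $\lambda\|b\|^2$ and $\lambda t^2\sum_i d_id_{i+r}$ gives

$$
f(td,\lambda)\ge t\,\bigl(\beta_\lambda(d)+t\,\alpha_\lambda(d)\bigr)\qquad(d\in D,\ t\ge0).
$$

Suppose that

$$
\alpha_\lambda\ge0 \text{ on } D,\quad\text{and}\quad \beta_\lambda>0 \text{ at every zero of } \alpha_\lambda \text{ in } D. \tag{11}
$$

Then Lemma 4.1 yields a $T>0$ with $f(u,\lambda)>\|u\|/T$ for all $u\ge0$ with $\|u\|\ge T$. Thus (11) implies that $L(\lambda)$ is bounded.

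### 4.1 Proof of assertion (i)

By (3) and (a), $\|Ad\|^2$ has no zero in $D$. Lemma 4.1, with $\varphi(d)=d^TQ_0d$ and $\psi(d)=\|Ad\|^2$, shows that $\alpha_\lambda>0$ on $D$ for all large $\lambda$. So (11) holds for these $\lambda$. ∎

### 4.2 Proof of assertion (ii)

Let $\lambda>0$. Since $Q_0$ is copositive-plus, $\alpha_\lambda\ge0$ on $D$, and any zero $d\in D$ satisfies $Ad=0$ and $Q_0d=0$. For such a $d$, the ray $u^*+td$ $(t\ge0)$ is feasible by (3), and

$$
p(u^*+td)=\zeta^*+t\beta_\lambda(d). \tag{12}
$$

By (b), some point of this ray is not optimal. Hence $\beta_\lambda(d)>0$, and (11) holds. ∎

### 4.3 Proof of assertion (iii)

Let $\gamma<\zeta^*$. Lemma 4.1 applies to $K=L(\bar\lambda)$, $\varphi=p-\gamma$ and $\psi=g$, because the zeros of $g$ in $K$ are feasible for (2). So $f(\cdot,\lambda)>\gamma$ on $K$ for all large $\lambda\ge\bar\lambda$. On $\mathbb{R}^m_+\setminus K$ we have $f(\cdot,\lambda)\ge f(\cdot,\bar\lambda)>\zeta^*$. Thus $\gamma\le\zeta(\lambda)\le\zeta^*$ for all large $\lambda$, which proves $\zeta(\lambda)\uparrow\zeta^*$.

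Since $u^k\in L(\lambda^k)$ and the level sets are closed and nested, an accumulation point $\bar u$ lies in every $L(\lambda)$. That is, $\bar u\ge0$ and $p(\bar u)+\lambda g(\bar u)\le\zeta^*$ for all $\lambda$. Hence $g(\bar u)=0$ and $p(\bar u)\le\zeta^*$, so $\bar u$ solves (2). ∎

## 5 Concluding remarks

The proof reverses the order of the argument in [2]. There, the exactness of CPP (5) and the duality between (7) and (8) are imported from general theorems. Here they follow from (9) and the convergence of $\zeta(\lambda)$. Even the closedness of $\mathbb{C}^*$ is not needed.

The method also shows that the convergence of the values does not require the boundedness in (b). *Under the standing assumptions of Section 3.1, if $Q_0$ is copositive-plus, then $\zeta(\lambda)\uparrow\zeta^*$ and the conclusion of (vii) holds.* For positive semidefinite $Q_0$, the analogous duality statement for Burer's original formulation is in [10, Theorem 3].

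To see this, let

$$
N=\{v\in\mathbb{R}^m: Q_0v=0,\ Av=0,\ c^Tv=0,\ v_1=\dots=v_{2r}=0\},
$$

and let $P$ be the orthogonal projection onto $N^\perp$. The cone $\Gamma=P\,\mathbb{R}^m_+$ is finitely generated, hence closed. The functions $p$, $g$, $\alpha_\lambda$ and $\beta_\lambda$ are invariant under translation by $N$. We may therefore replace $\mathbb{R}^m_+$ by $\Gamma$ in (2), (4), $L(\lambda)$ and $D$ without changing $\zeta^*$ or $\zeta(\lambda)$.

Fix $\lambda>0$. Every unit vector of $\Gamma$ has the form $Pd$ with $d\ge0$ and $d\notin N$, and $\alpha_\lambda(Pd)=\alpha_\lambda(d)\ge0$. If $\alpha_\lambda(d)=0$, then $Q_0d=0$, $Ad=0$ and $d_1=\dots=d_{2r}=0$. In that case $\beta_\lambda(d)=2c^Td$ is nonzero because $d\notin N$, and it is nonnegative by (3) and (12). So (11) holds, and the level set in $\Gamma$ is bounded. The first paragraph of Section 4.3, applied in $\Gamma$, gives $\zeta(\lambda)\uparrow\zeta^*$. This limit is all that the proof of (vii) takes from (a) or (b).
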